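# THE OPTIMAL RATE OF TRANSPOSE-FREE SOLVERS UNDER MULTIPLICATIVE MONTE CARLO NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast equations can be solved when residuals and Jacobian-vector products are unbiased Monte Carlo estimates and the transpose is unavailable. Let the Jacobian $A$ be any real nonsingular matrix and let $\Gamma$ be positive definite. A simulation with $N$ trials costs $a+N$, where $a,N>0$ are real. Its covariance is at most $\Gamma/N$ times the squared norm of the error or direction at which it is run. For linear problems, the smallest relative error that can be guaranteed at cost $T$, uniformly over rotated direct sums of copies of the problem, is $e^{-T/\Lambda}$ up to a factor $O(T)$. We give a formula for $\Lambda$ in terms of the resolvent, harmonic measure, and the Green's function. The lower bound covers all adaptive randomized methods, and nothing is assumed about normality or the shape of the spectrum. Every slower exponential rate is attained locally, with high probability, for smooth nonlinear equations. For residual noise that does not vanish at the root, we obtain a local inexact Newton method with an explicit cost bound.

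**Key words.** JFNK methods, Monte Carlo simulation, inexact Krylov methods, harmonic measure, lower bounds

**AMS subject classifications.** 65H10, 65F10, 65C05, 30C85, 68Q17

## 1. Introduction.

This paper is about the amount of sampling needed to solve

$$F(u)=0 \tag{1.1}$$

when the only access to $F$ is a Monte Carlo (MC) simulation that estimates residuals and Jacobian-vector products. Hybrid methods for neutron transport motivate the question [22].

Willert, Chen, and Kelley [21] proved that a Jacobian-free Newton-Krylov (JFNK) iteration built on such estimates follows the exact iteration for any fixed number of steps, with high probability, if enough trials are used. Their proof rests on the continuity of GMRES in its data and does not quantify the number of trials per product. It leaves open how many trials are needed, how to divide them among the products, and how best to combine the outcomes.

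Let $A$ be the Jacobian at the solution. Let $\Gamma$ bound the covariance of one trial of a product with a unit vector, and let $a$ be the overhead of a simulation, measured in trials. We show that the answers are governed by

$$\Lambda=\inf_{\mathcal K}\ \frac{a+\int\|(zI-A)^{-1}\Gamma^{1/2}\|_F^2\,d\omega_{\mathcal K}(z)}{g_{\mathcal K}(0)}. \tag{1.2}$$

Here $\mathcal K$ ranges over compact neighborhoods of the spectrum that neither contain nor surround the origin, $\omega_{\mathcal K}$ is harmonic measure at infinity, and $g_{\mathcal K}$ is the Green's function.

Our main result concerns linear $F$ and unbiased simulations whose residual noise is at most proportional to the error. Let $\varepsilon^*(T)$ be the smallest root mean square relative error that a method can guarantee at cost $T$ on all rotated direct sums of copies of the problem. Then

$$e^{-T/\Lambda}\le\varepsilon^*(T)\le 3K\,\frac{T}{\Lambda}\,e^{-T/\Lambda}\quad\text{for }T\ge\Lambda,\qquad K=\Lambda^{1/2}\|\Gamma^{-1/2}A\|. \tag{1.3}$$

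Thus $\Lambda$ is the exact asymptotic cost of reducing the error by a factor of $e$. The direct sums express the requirement that the cost be independent of the dimension. We treat numbers of trials as real; rounding them changes the constant by a factor of at most $1+1/a$.

For exact products, the best convergence factor on a set $\mathcal K$ is classically $e^{-g_{\mathcal K}(0)}$ [6, 7]. Lower bounds for general algorithms with exact products are in [4, 5, 13], and Chen et al. [2] recently proved bounds of the right order for transpose-free methods on normal matrices with complex spectra. The theory of inexact and perturbed GMRES [17, 18] gives sufficient conditions on the norms of the errors. It does not use the cancellation of independent errors.

Stochastic approximation does use that cancellation, but its complexity theory assumes more structure, such as a spectrum in a half-plane [12, 14], convexity [10, 11], or a convex-concave saddle function [3]. The closest precedent for our upper bound is due to Yarotsky [23]. He associates stationary gradient methods for positive definite problems with contours, and expresses their noise amplification as a contour average of the squared resolvent. Similar mean square criteria appear in control over noisy channels [1, 8]. To our knowledge, the formula (1.2), its attainment for disconnected sets and nonnormal matrices, and the matching bound for all methods are new.

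In § 2 we prove the deterministic results on which both halves of (1.3) depend. In § 3 we state the assumptions on the simulations. In § 4 we give the algorithm and prove (1.3) as Theorems 4.2 and 4.3. We then show that the rate can be approached without knowing $A$ or $\Gamma$, and we treat nonlinear equations, for which our theory is local. The examples in § 5 include matrices of condition number 2 for which exact GMRES needs at most $2k$ steps while $\Lambda$ is exponential in $k$.

## 2. Deterministic Preliminaries.

We fix a real nonsingular $d\times d$ matrix $A$, a symmetric positive definite matrix $\Gamma$, and $a>0$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\tau$ for normalized arc length on a circle. Let

$$R(z)=(zI-A)^{-1},\qquad W(z)=\|R(z)\Gamma^{1/2}\|_F^2,$$

with $W=\infty$ at the eigenvalues. Note that $W(\bar z)=W(z)$.

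### 2.1. The Cost Constant.

A compact set $\mathcal K\subset\mathbb C$ is *admissible* if its interior contains the spectrum of $A$ and $0$ lies in the unbounded component of its complement. The infimum in (1.2) is over these sets. The measure $\omega=\omega_{\mathcal K}$ is the equilibrium measure of $\mathcal K$, and

$$g(z)=g_{\mathcal K}(z)=\int\log|z-w|\,d\omega(w)-\log\operatorname{cap}\mathcal K .$$

We use the following standard facts [15, 16].

- The function $g$ is subharmonic and nonnegative on $\mathbb C$. It vanishes in the interior of $\mathcal K$ and is positive on the unbounded component of the complement.
- The measure $\omega$ is carried by $\partial\mathcal K$. If $f$ is rational, finite at infinity, and has its poles in the interior of $\mathcal K$, then $\int f\,d\omega=f(\infty)$.
- The monic Fekete polynomials $q_n$ have their zeros in $\mathcal K$. Their normalized zero counting measures tend weakly to $\omega$, and $(\max_{\mathcal K}|q_n|)^{1/n}\to\operatorname{cap}\mathcal K$.

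A real polynomial $p$ of degree $n$ with positive leading coefficient is *admissible* if $|p|<1$ on the spectrum and $|p(0)|>1$. Counting roots with multiplicity, define a measure $\nu_p$ of mass $n$ and a number $\Lambda(p)$ by

$$\int f\,d\nu_p=\int_{|\zeta|=1}\sum_{p(w)=\zeta}f(w)\,d\tau(\zeta),\qquad \Lambda(p)=\frac{an+\int W\,d\nu_p}{\log|p(0)|}. \tag{2.1}$$

**LEMMA 2.1.** *$\Lambda$ is the infimum of $\Lambda(p)$ over admissible polynomials.*

*Proof.* Jensen's formula gives $\log^+|p(z)|=\int\log|z-w|\,d\nu_p(w)+\text{const}$. So the admissible set $\{|p|\le1\}$ has $g=n^{-1}\log^+|p|$ and $\omega=\nu_p/n$. Hence $\Lambda\le\Lambda(p)$.

Conversely, let $\mathcal K$ be admissible. Put $r_n=q_n/(2\max_{\mathcal K}|q_n|)$ and $p_n(z)=r_n(z)\overline{r_n(\bar z)}$. Then $p_n$ is real, and $|p_n|\le1/4$ on a fixed open neighborhood $U\subset\mathcal K$ of the spectrum, symmetric about the real axis.

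We have $n^{-1}\log|r_n|\to g$ in $L^1_{loc}$ and at $0$. Therefore $p_n$ is admissible for large $n$, and

$$(2n)^{-1}\log^+|p_n(z)|\to\tfrac12\big(g(z)+g(\bar z)\big)$$

in $L^1_{loc}$ and at $0$. Taking Laplacians, the probability measures $\nu_{p_n}/(2n)$ tend weakly to the average of $\omega$ and its reflection. All of them are carried by $\mathbb C\setminus U$, where $W$ is bounded and continuous. Thus $\Lambda(p_n)\to(a+\int W d\omega)/g(0)$. □

Small discs about the eigenvalues form an admissible set, so $\Lambda<\infty$. The next lemma bounds $\Lambda$ from below.

**LEMMA 2.2.** *If $\mathcal K$ is admissible and $g(z_0)>0$, then*

$$\int W\,d\omega\ge\big(e^{2g(z_0)}-1\big)W(z_0). \tag{2.2}$$

*Consequently $\Lambda\ge2W(0)$, and $\Lambda\ge2\min_{z\in\mathcal C}W(z)$ for every Jordan curve $\mathcal C$ surrounding $0$.*

*Proof.* Let $f(z)=\operatorname{tr}\big(R(z)\Gamma R(z_0)^*\big)/W(z_0)$. Then $f(z_0)=1$, $\int f\,d\omega=f(\infty)=0$, and $|f|^2\le W/W(z_0)$.

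The function $1-f$ is a quotient of monic polynomials of degree $d$. The denominator is $\det(zI-A)$ and the numerator vanishes at $z_0$. Since $g\ge0$, and $g=0$ at the eigenvalues, $\int\log|1-f|\,d\omega\ge g(z_0)$. Jensen's inequality gives

$$e^{2g(z_0)}\le\int|1-f|^2d\omega=1+\int|f|^2d\omega,$$

which proves (2.2). For the last assertions take $z_0=0$, or use the maximum principle to find $z_0\in\mathcal C$ with $g(z_0)\ge g(0)$. □

In particular, the constant in (1.3) satisfies $K^2\ge2\|A^{-1}\Gamma^{1/2}\|_F^2\|\Gamma^{-1/2}A\|^2\ge2$.

### 2.2. A Recurrence for a Lemniscate.

Different recurrences for the same polynomial can amplify noise very differently. We construct one whose total amplification over $n$ steps is exactly $\int W d\nu_p$. It comes from a two-sided basis of Hardy space extremal functions, in the spirit of [19, 20].

**LEMMA 2.3.** *Let $p$ be admissible of degree $n$. There are real numbers $h_{ts}$, $c_t$, $\beta_t>0$ and real $d\times d$ matrices $H_{ts}$, indexed by integers, such that $h_{ts}=0$ for $s>t+1$, $h_{t,t+1}>0$, $H_{ts}=0$ for $s\ge t$, and*

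$$\sum_r h_{tr}H_{rs}-AH_{ts}=\delta_{ts}I, \tag{2.3}$$

$$\sum_{s<t}c_sH_{ts}=-c_tA^{-1}, \tag{2.4}$$

$$\sum_s\|H_{ts}\Gamma^{1/2}\|_F^2=\sum_s\|H_{st}\Gamma^{1/2}\|_F^2=\beta_t. \tag{2.5}$$

*The sums $S_t=\sum_{s\le t}c_s^2$ are finite and positive, and*

$$S_{t+n}=p(0)^2S_t,\qquad\beta_{t+n}=\beta_t,\qquad\sum_{t=0}^{n-1}\beta_t=\int W\,d\nu_p. \tag{2.6}$$

*Proof.* Write $\nu=\nu_p$. Let $\mathcal R_t$ be the space of rational functions that have no finite poles in $\{|p|\ge1\}$ and are $O(z^t)$ at infinity. Let $V_t$ be its closure in $L^2(\nu)$.

For $f\in\mathcal R_0$, the function $\zeta\mapsto\sum_{p(w)=\zeta}f(w)$ is holomorphic on $|\zeta|\ge1$ and tends to $nf(\infty)$. So $\int f\,d\nu=nf(\infty)$. If $z_1$ is a zero of $p$, it follows that the leading coefficient

$$\lim_{z\to\infty}z^{-t}f(z)=\frac1n\int f(z)(z-z_1)^{-t}d\nu$$

is a bounded functional on $\mathcal R_t$. Its kernel is $\mathcal R_{t-1}$, so $V_{t-1}$ has codimension one in $V_t$. Let $\psi_t$ be the unit vector in $V_t\ominus V_{t-1}$ with positive leading coefficient. Multiplication by $p$ is unitary and maps $V_t$ onto $V_{t+n}$, so $\psi_{t+n}=p\psi_t$.

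For $0\le s,t<n$ and every integer $k$, orthonormality now reads

$$\int_{|\zeta|=1}\zeta^k\sum_{p(w)=\zeta}\psi_s(w)\overline{\psi_t(w)}\,d\tau(\zeta)=\delta_{st}\delta_{k0}.$$

Hence the $n\times n$ matrix $[\psi_t(w)]$, with $0\le t<n$ and $p(w)=\zeta$, is unitary for almost every $\zeta$. In particular,

$$\sum_{t=0}^{n-1}|\psi_t|^2=1\quad\nu\text{-almost everywhere}. \tag{2.7}$$

If $f$ is orthogonal to every $p^k\psi_t$, the same Fourier argument shows that $(f(w))_{p(w)=\zeta}$ is orthogonal to every row of this matrix for almost every $\zeta$. So $f=0$. Thus $\{\psi_t\}$ is an orthonormal basis of $L^2(\nu)$, and $\{\psi_s\}_{s\le t}$ is one of $V_t$.

Next we evaluate at the origin. For $f\in\mathcal R_0$, the function $\Phi(\zeta)=\sum_{p(w)=\zeta}|f(w)|^2$ is bounded and continuous on $|\zeta|\ge1$ and subharmonic in the interior. It is bounded by its Poisson integral, so

$$|f(0)|^2\le\Phi(p(0))\le\frac{|p(0)|+1}{|p(0)|-1}\int|f|^2d\nu.$$

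Dividing by powers of $p$, we see that evaluation at $0$ extends to a bounded functional on each $V_t$. By continuity, $(\phi f)(0)=\phi(0)f(0)$ for $\phi\in\mathcal R_k$ and $f\in V_t$.

Define

$$h_{ts}=\int z\psi_t\overline{\psi_s}\,d\nu,\qquad H_{ts}=\int R\,\psi_t\overline{\psi_s}\,d\nu,\qquad c_t=\psi_t(0),\qquad\beta_t=\int W|\psi_t|^2d\nu.$$

These are real, because the antiunitary map $f(z)\mapsto\overline{f(\bar z)}$ fixes $z$, the entries of $R$, and each $\psi_t$. The function $z\psi_t$ lies in $V_{t+1}$ and has positive leading coefficient, while the entries of $R\psi_t$ lie in $V_{t-1}$. This gives the stated structure of $h$ and $H$.

To get (2.3), multiply $z\psi_t=\sum_rh_{tr}\psi_r$ by $R$, use $zR=I+AR$, and take the inner product with $\psi_s$. To get (2.4), evaluate $R\psi_t=\sum_{s<t}H_{ts}\psi_s$ at $0$. Parseval's identity for the bases $\{\psi_s\}$ and $\{\overline{\psi_s}\}$ gives (2.5).

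Finally, $S_t$ is the squared norm of evaluation at $0$ on $V_t$. It is positive because $(z-z_1)^t$ does not vanish at $0$. Then (2.6) follows from $\psi_{t+n}=p\psi_t$ and (2.7). □

A nearly optimal $p$ may have very high degree. The next lemma, a cycle lemma argument, lets us use only part of a period.

**LEMMA 2.4.** *For every $L>0$ there are integers $j\le k$ such that $G=\frac12\log(S_k/S_{j-1})$ satisfies*

$$G\ge L,\qquad\sum_{t=j}^{k-1}(a+\beta_t)\le\Lambda(p)L,\qquad\sum_{t=j}^{k}\beta_t\le\Lambda(p)G. \tag{2.8}$$

*Proof.* By (2.6), the numbers $a+\beta_t-\frac12\Lambda(p)\log(S_t/S_{t-1})$ are periodic and sum to zero over a period. Choose $j$ so that their partial sums are largest at $j-1$. Then

$$\sum_{t=j}^{l}(a+\beta_t)\le\tfrac12\Lambda(p)\log(S_l/S_{j-1})\quad\text{for all }l\ge j-1.$$

Let $k$ be the first $l$ with $\frac12\log(S_l/S_{j-1})\ge L$, and use $l=k-1$ and $l=k$. □

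### 2.3. A Lower Bound for Linear Recurrences.

Let $C$ be a real strictly lower triangular $n\times n$ matrix, $c$ a real column vector, and $b$ a real row vector. Consider

$$w_t=c_te_0+\sum_{s<t}C_{ts}(Aw_s+\xi_s),\qquad e_+=e_0+\sum_sb_s(Aw_s+\xi_s). \tag{2.9}$$

With $B(z)=(I-zC)^{-1}$, define the polynomial arrays

$$\phi=Bc,\qquad P=BC,\qquad o=bB,\qquad p=1+z\,bBc.$$

The solution of (2.9) is

$$w_t=\phi_t(A)e_0+\sum_{s<t}P_{ts}(A)\xi_s,\qquad e_+=p(A)e_0+\sum_so_s(A)\xi_s. \tag{2.10}$$

In the next lemma $\mu_t$ plays the role of the second moment of $w_t$. The idea is to feed the output back into the input. The roots of $p=\zeta$ then become reciprocals of eigenvalues, which Schur's triangularization compares with the total noise amplification.

**LEMMA 2.5.** *Suppose that $N_t>0$, $\mu_t\ge0$, and $\varepsilon>0$ satisfy*

$$\mu_t\ge\|\phi_t(A)\|_F^2+\sum_{s<t}\|P_{ts}(A)\Gamma^{1/2}\|_F^2\frac{\mu_s}{N_s}\quad(1\le t\le n), \tag{2.11}$$

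$$\varepsilon^2>\|p(A)\|_F^2+\sum_s\|o_s(A)\Gamma^{1/2}\|_F^2\frac{\mu_s}{N_s}. \tag{2.12}$$

*Then $an+\sum_tN_t\ge\Lambda\log(1/\varepsilon)$.*

*Proof.* We may assume $\varepsilon<1$. Let $X_s=o_s(A)\Gamma^{1/2}$. For $\delta>0$ define positive weights, in decreasing order of $s$, by

$$N_s\ell_s=\delta+\|X_s\|_F^2+\sum_{t>s}\ell_t\|P_{ts}(A)\Gamma^{1/2}\|_F^2. \tag{2.13}$$

Multiplying (2.11) by $\ell_t$ and summing gives

$$\sum_t\ell_t\|\phi_t(A)\|_F^2\le\sum_s(\delta+\|X_s\|_F^2)\mu_s/N_s.$$

So for small $\delta$, (2.12) implies $\|p(A)\|_F^2+\sum_t\ell_t\|\phi_t(A)\|_F^2<\varepsilon^2$. Hence $\|p(A)\|<\varepsilon$ and, for every matrix $X$,

$$\sum_t\ell_t\|\phi_t(A)X\|_F^2\le\varepsilon^2\|X\|_F^2-\|p(A)X\|_F^2. \tag{2.14}$$

For $|\zeta|=\varepsilon$ let $C_\zeta=C+cb/(\zeta-1)$. The rank-one update formulas give

$$\det(I-zC_\zeta)=\frac{\zeta-p(z)}{\zeta-1},\qquad P^\zeta(z):=(I-zC_\zeta)^{-1}C_\zeta=P(z)+\frac{\phi(z)o(z)}{\zeta-p(z)}. \tag{2.15}$$

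Therefore

$$P^\zeta_{ts}(A)\Gamma^{1/2}=P_{ts}(A)\Gamma^{1/2}+\sum_{k\ge0}\zeta^{-k-1}\phi_t(A)p(A)^kX_s.$$

Applying (2.14) with $X=p(A)^kX_s$ and telescoping,

$$\sum_{k\ge0}\varepsilon^{-2k-2}\sum_t\ell_t\|\phi_t(A)p(A)^kX_s\|_F^2\le\|X_s\|_F^2.$$

Parseval's identity and (2.13) now yield, for each $s$,

$$\int_{|\zeta|=\varepsilon}\sum_t\frac{\ell_t}{\ell_s}\|P^\zeta_{ts}(A)\Gamma^{1/2}\|_F^2\,d\tau(\zeta)\le N_s. \tag{2.16}$$

Let $D=\operatorname{diag}(\ell_t^{1/2})$, and let $U$ be a triangular matrix unitarily similar to $DC_\zeta D^{-1}$. The sum over $s$ of the integrands in (2.16) equals

$$\|(I-U\otimes A)^{-1}(U\otimes\Gamma^{1/2})\|_F^2.$$

By (2.15), the nonzero diagonal entries of $U$ are the numbers $1/w$ with $p(w)=\zeta$. The corresponding diagonal blocks of the last matrix are $R(w)\Gamma^{1/2}$. Discarding all other blocks, we obtain

$$\int_{|\zeta|=\varepsilon}\sum_{p(w)=\zeta}W(w)\,d\tau(\zeta)\le\sum_sN_s.$$

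Since $p(0)=1$ and $\|p(A)\|<\varepsilon$, one of $\pm p/\varepsilon$ is admissible. Its degree is at most $n$, and Lemma 2.1 finishes the proof. □

## 3. Monte Carlo Approximations and Their Cost.

### 3.1. Assumptions on the Equation and the Simulations.

We write $u_c$ and $u_+$ for the current and next iterates, $e=u-u^*$ for the error, and $\mathcal B(\rho)$ for the closed ball of radius $\rho$ about $u^*$. As in [21], $\tilde F(u,N)$ and $J_p(u,v,N)$ are the outcomes of simulations of $F(u)$ and $F'(u)v$ with $N$ trials. We refer to either as a *call*.

**ASSUMPTION 3.1.** *$F(u^*)=0$, $A=F'(u^*)$ is nonsingular, and $F'$ has Lipschitz constant $\gamma$ on $\mathcal B(\rho)$.*

**ASSUMPTION 3.2.** *Different calls use independent random numbers. For $u\in\mathcal B(\rho)$ and all $v$, their means are $F(u)$ and $F'(u)v$. There are matrices $\Gamma\succ0$ and $\Gamma_0\succeq0$ such that*

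$$\operatorname{Cov}\tilde F(u,N)\preceq\frac{\|u-u^*\|^2\Gamma+\Gamma_0}{N},\qquad\operatorname{Cov}J_p(u,v,N)\preceq\frac{\|v\|^2\Gamma}{N}. \tag{3.1}$$

By Chebyshev's inequality, this implies the tail bounds on residuals and products assumed in [21]. The case $\Gamma_0=0$ is that of multiplicative noise, in which the noise shrinks with the error, as it does in sequential Monte Carlo [9].

### 3.2. Problems and Methods.

A call with $N$ trials costs $a+N$, and we allow any real $N>0$. Rounding $N$ up adds at most one trial per call. So with integer $N$ our upper bounds hold with $a+1$ in place of $a$, which multiplies $\Lambda$ by at most $1+1/a$.

A solver that knew the entries of the Jacobian could invert it, and in a fixed dimension it could eventually learn them. Matrix-free methods are meant for dimensions in which this is out of reach. We model that situation as follows.

The class $\mathcal P(A,\Gamma)$ consists of the problems

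$$F(u)=Q(A\otimes I_m)Q^T(u-u^*),$$

where $m\ge1$, $Q$ is orthogonal, and $u^*\in\mathbb R^{dm}$. The simulations may be any that satisfy Assumption 3.2 on the whole space, with $\Gamma_0=0$ and with $Q(\Gamma\otimes I_m)Q^T/m$ in place of $\Gamma$. All these problems have the same eigenvalues, singular values, pseudospectra, and function $W$. Any preconditioner is regarded as part of $F$.

A *method* is a measurable, possibly randomized, rule that makes calls and returns a vector $u_+$. It may choose the type, arguments, and number of trials of each call from all earlier outcomes. It may know $A$, $\Gamma$, $a$, and $m$, but not $Q$ or $u^*$. Its vectors need not lie in a Krylov space. It has *budget* $T$ if its total cost never exceeds $T$.

## 4. Algorithms and Rate Theorems.

### 4.1. The Lemniscate Iteration.

The algorithm runs the recurrence of Lemma 2.3 and gives each call a number of trials proportional to its amplification $\beta_t$. Its inputs are $u_c$, an admissible $p$, $L>0$, and $\theta>1$. There are two ways to sample. The *residual form* is

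$$y_t=\begin{cases}c_t\tilde F(u_c+x_t/c_t,N_t),&c_t\ne0,\\ J_p(u_c,x_t,N_t),&c_t=0.\end{cases} \tag{4.1}$$

The *Newton form* evaluates $\tilde F_c=\tilde F(u_c,N_F)$ once and then uses

$$y_t=J_p(u_c,x_t,N_t)+c_t\tilde F_c. \tag{4.2}$$

> **Lemniscate-MC**$(u_c,p,L,\theta)$
>
> 1. Take $j$ and $k$ from Lemma 2.4 and set $x_j=0$.
> 2. For $t=j,\dots,k-1$, set $N_t=\theta\beta_t$, sample $y_t$, and let $x_{t+1}=\big(y_t-\sum_{r=j}^th_{tr}x_r\big)/h_{t,t+1}$.
> 3. Return $u_+=u_c+\sum_{t=j}^kc_tx_t\big/\sum_{t=j}^kc_t^2$.

By (2.8), the loop costs at most $\theta\Lambda(p)L$. For a sequence of random vectors define

$$[v]^2=\sum_{t=j}^k\mathbb E\|v_t\|^2\Big/\sum_{t=j}^kc_t^2,$$

and let

$$\eta^2=\Lambda(p)\|\Gamma^{-1/2}A\|^2\frac{L}{e^{2L}-1},\qquad\chi=(\Lambda(p)L)^{1/2}\|\Gamma^{-1/2}\|.$$

**LEMMA 4.1.** *Let $q$ be a fixed vector and $w_t=x_t+c_tq$. Suppose that $y_t=Aw_t+f_t+\xi_t$, where $f_t$ and $v_t$ are square integrable and determined by the past, and $\xi_t$ has conditional mean zero and conditional covariance at most $\|v_t\|^2\Gamma/N_t$. Then*

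$$\big(\mathbb E\|u_+-u_c+q\|^2\big)^{1/2}\le[w]\le\big(\eta^2\|q\|^2+[v]^2/\theta\big)^{1/2}+\chi[f]. \tag{4.3}$$

*The same estimate, with the same constants, holds when the Jacobian and covariance bound are those of a problem in $\mathcal P(A,\Gamma)$.*

*Proof.* We have $u_+-u_c+q=\sum c_tw_t/\sum c_t^2$, so the first inequality is Cauchy-Schwarz. By (2.3),

$$x_t=\sum_{s=j}^{t-1}H_{ts}(c_sAq+\xi_s+f_s).$$

Then (2.4) gives

$$w_t=-\sum_{s<j}c_sH_{ts}Aq+\sum_{s=j}^{t-1}H_{ts}\xi_s+\sum_{s=j}^{t-1}H_{ts}f_s. \tag{4.4}$$

By (2.5), the first term has squared norm at most $S_{j-1}\beta_t\|\Gamma^{-1/2}A\|^2\|q\|^2$. Now $\sum_{t=j}^kc_t^2=S_{j-1}(e^{2G}-1)$, and $G/(e^{2G}-1)$ decreases in $G$. So (2.8) shows that the $[\cdot]$ norm of this term is at most $\eta\|q\|$.

The second term has mean zero, so it is orthogonal to the first. Its summands are mutually orthogonal, and (2.5) bounds the sum over $t$ of its second moments by $\sum_s\beta_s\mathbb E\|v_s\|^2/N_s$. Its squared $[\cdot]$ norm is therefore at most $[v]^2/\theta$.

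For the third term use Cauchy-Schwarz and

$$\sum_{s=j}^{k-1}\sum_t\|H_{ts}\|^2\le\|\Gamma^{-1/2}\|^2\sum_{s=j}^{k-1}\beta_s\le\chi^2.$$

For a problem in $\mathcal P(A,\Gamma)$, replace $H_{ts}$ by $Q(H_{ts}\otimes I_m)Q^T$. This changes none of $\|H_{ts}\|$, $\|H_{ts}A\|$, or $\operatorname{tr}(H_{ts}\Gamma H_{ts}^T)$, which are the only quantities we have estimated. □

### 4.2. The Optimal Rate for Linear Problems.

We begin with the upper bound in (1.3).

**THEOREM 4.2.** *For every $T\ge\Lambda$ there are $p$, $L$, and $\theta$ such that Algorithm* **Lemniscate-MC** *in residual form has budget $T$ and, for every problem in $\mathcal P(A,\Gamma)$ and every $u_c$,*

$$\big(\mathbb E\|e_+\|^2\big)^{1/2}\le3K\frac T\Lambda e^{-T/\Lambda}\|e_c\|. \tag{4.5}$$

*Proof.* Choose $p$ with $\Lambda(p)<2\Lambda$. Put $x=T/\Lambda(p)$, $L=x-\frac12$, and $\theta=x/L$. The cost is at most $\theta\Lambda(p)L=T$.

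Lemma 4.1 applies with $q=e_c$, $v=w$, and $f=0$. It gives $[w]\le\eta(1-1/\theta)^{-1/2}\|e_c\|$. Since $(1-1/\theta)^{-1}=2x$ and $L/(e^{2L}-1)\le(L+\frac12)e^{-2L}$,

$$\eta(1-1/\theta)^{-1/2}\le\sqrt{2e}\,\Lambda(p)^{1/2}\|\Gamma^{-1/2}A\|\,xe^{-x}.$$

Because $\sqrt{2e}<3$, Lemma 2.1 lets us take $\Lambda(p)$ close enough to $\Lambda$ for (4.5) to hold. □

The lower bound needs only a positive probability of success. Hiding the matrix by a rotation is a standard device for exact products [4, 5, 13]. Here it reduces almost every individual run of a general method to Lemma 2.5.

**THEOREM 4.3.** *Let $\alpha>0$. Suppose that a method with budget $T$ achieves $\|e_+\|\le\varepsilon\|e_0\|$ with probability at least $\alpha$ for every problem in $\mathcal P(A,\Gamma)$ and every initial iterate $u_0$. Then*

$$\varepsilon\ge e^{-T/\Lambda}.$$

*The same conclusion holds if the method guarantees $\mathbb E\|e_+\|^2\le\varepsilon^2\|e_0\|^2$.*

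*Proof.* We first run an arbitrary method with budget $T$ on a random problem. Identify $\mathbb R^{dm}$ with the $d\times m$ matrices, so that $A\otimes I_m$ is left multiplication by $A$. Let $Z_0,Z_1,\dots$ be independent matrices with independent $\mathcal N(0,1/m)$ entries. Let $Q$ be an independent Haar orthogonal transformation, and take $u_0=0$ and $u^*=-QZ_0$.

If call $t$ is a residual, let $x_t$ be its point and $c_t=1$. If it is a product, let $x_t$ be its direction and $c_t=0$. The call returns $QY_t$, where

$$w_t=Q^Tx_t+c_tZ_0,\qquad Y_t=Aw_t+N_t^{-1/2}\|w_t\|_F\,\Gamma^{1/2}Z_t. \tag{4.6}$$

Given $Q$ and $Z_0$, this is a problem in $\mathcal P(A,\Gamma)$. The number $n$ of calls is at most $\bar n=\lfloor T/a\rfloor$. Put $x_{n+1}=u_+$.

Condition on all the $Z_t$ and on the method's own random numbers. Then $Q$ enters only through the successive evaluations $Q^Tx_1,QY_1,Q^Tx_2,\dots$, and each argument is determined by the earlier values. At any stage, $Q$ is known on the span $\mathcal Y$ of the vectors $Q^Tx_s$ and $Y_s$ processed so far. By invariance, its restriction to $\mathcal Y^\perp$ is conditionally a uniformly distributed isometry onto $(Q\mathcal Y)^\perp$.

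The component of the next $Q^Tx_t$ in $\mathcal Y^\perp$ is therefore zero or has a uniformly distributed direction. We may generate it as a multiple of the projection onto $\mathcal Y^\perp$ of a new independent copy $Z_t'$ of $Z_0$. In this construction all the $Z_t$ and $Z'_t$ are independent, and by induction

$$Q^Tx_t\in\operatorname{span}\{Y_1,\dots,Y_{t-1},Z_1',\dots,Z_t'\}. \tag{4.7}$$

So for each outcome, the $w_t$ and $Q^Te_+$ satisfy a recurrence (2.9) with $Z_0$ in place of $e_0$, with $\xi_s=N_s^{-1/2}\|w_s\|_F\Gamma^{1/2}Z_s$, and with additional multiples of the $Z'_s$ on the right. The coefficients depend on the outcome. The solution is (2.10) plus terms of the form $M_sZ_s'$, with $d\times d$ matrices $M_s$.

Stack $Z_0,\dots,Z_{\bar n},Z'_1,\dots,Z'_{\bar n+1}$ into a matrix $\mathbf Z$ with $m$ columns. For $0<\delta<1$, let $\mathcal E$ be the event that $\|\mathbf Z\mathbf Z^T-I\|\le\delta$. The number of rows is fixed, so $\operatorname{Prob}(\mathcal E)\to1$ as $m\to\infty$. On $\mathcal E$,

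$$\|M\mathbf Z\|_F^2\ge(1-\delta)\|M\|_F^2$$

for all $M$ simultaneously, including those that depend on the outcome.

Apply this to (2.10) and drop the contributions of the $Z'_s$. We find that (2.11) holds with $\mu_t=\|w_t\|_F^2/(1-\delta)$ and with $N_t/(1-\delta)$ in place of $N_t$. Likewise, (2.12) holds with any number larger than $\|e_+\|^2/(1-\delta)$ on its left side. Since $\|e_0\|^2\le(1+\delta)d$ on $\mathcal E$, Lemma 2.5 gives

$$\frac{\|e_+\|}{\|e_0\|}\ge\left(\frac{1-\delta}{(1+\delta)d}\right)^{1/2}\exp\left(-\frac{T}{(1-\delta)\Lambda}\right)\quad\text{on }\mathcal E. \tag{4.8}$$

To remove the prefactor, restart the method in the statement so that it runs $k$ times. The result has budget $kT$ and achieves the factor $\varepsilon^k$ with probability at least $\alpha^k$, for every $m$. For large $m$ this event meets the corresponding $\mathcal E$. Hence $\varepsilon^k$ is at least the right side of (4.8) with $kT$ in place of $T$. Take $k$th roots, let $k\to\infty$, and then let $\delta\to0$.

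By Markov's inequality, a mean square guarantee implies the hypothesis for every larger $\varepsilon$. This proves the last assertion. □

Common random numbers do not evade the bound. Realize the noise in (4.6) by applying a Gaussian matrix to $w_t$, and allow the method to reuse that matrix, with the same $N_t$ and at the same cost. In the proof, replace $w_t$ by its component orthogonal to the earlier vectors to which the matrix was applied. By linearity the span of the $Y_t$ is unchanged, and the noise on this component is a fresh Gaussian. The rest of the argument is the same.

The parameters in Theorem 4.2 depend on $A$ and $\Gamma$. An enumeration argument shows that the rate does not depend on having this information.

**COROLLARY 4.4.** *There is one method, given only $u_0$, $a$, and its budget $T$, with the following property. For every $A$, $\Gamma$, and $0<r<1/\Lambda$,*

$$\operatorname{Prob}\big(\|e_+\|\le e^{-rT}\|e_0\|\big)\to1\quad\text{as }T\to\infty,$$

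*uniformly over $\mathcal P(A,\Gamma)$ and $u_0$.*

*Proof.* Call a *scheme* the residual form of the algorithm with an arbitrary finite list of numbers $h_{ts}$, $c_t$, $N_t$ for which it is defined. By (2.10), its mean square error is largest when equality holds in (3.1). The error is then the quadratic form of $Q(M\otimes I_m)Q^T$ at $e_c$, where $M$ is independent of $m$ and continuous in the list.

Fix a rational $r_1\in(r,1/\Lambda)$. By Theorem 4.2 and this continuity, some rational scheme, of cost $T_1$, has a root mean square factor less than $e^{-r_1T_1}$ on $\mathcal P(A,\Gamma)$.

Enumerate, once and for all, the pairs consisting of a rational scheme that makes at least one call and a positive rational rate. Given $T$, keep the first $\lfloor T^{1/8}\rfloor$ pairs. Perform $\lfloor T/(T^{3/4}+2T^{1/2}+2a)\rfloor$ rounds of the following kind, stopping early if no pair remains.

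1. Select a remaining pair with the largest rate $r'$, and repeat its scheme as often as a budget of $T^{3/4}$ allows.
2. Estimate the residual at the old and new points with $T^{1/2}$ trials each.
3. Accept the new point if its estimated residual norm is at most $\exp(-r'T^{3/4})$ times the old one. Otherwise keep the old point and delete the pair.

Each estimate has mean square error at most $T^{-1/2}\operatorname{tr}(\Gamma)\|A^{-1}\|^2\|F(u)\|^2$. So with probability $1-O(T^{-1/4})$, all estimated norms are correct within a factor of 2.

For large $T$ the pair with rate $r_1$ found above is on the list. By Markov's inequality, its chance of failing an accurate test is exponentially small in $T^{3/4}$. Thus, with probability tending to one, it is never deleted. In that case every accepted round multiplies $\|F\|$ by at most $4\exp(-r_1T^{3/4})$, and at most $T^{1/8}$ rounds are rejected. Hence $\|e_+\|\le e^{-(r_1-o(1))T}\|e_0\|$. □

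### 4.3. Nonlinear Equations and Inexact Newton Steps.

With multiplicative noise, the constant $\Lambda$ carries over to nonlinear equations near a root.

**THEOREM 4.5.** *Let Assumptions 3.1 and 3.2 hold with $\Gamma_0=0$. Let $\Lambda'>\Lambda$ and $\alpha\in(0,1)$. There are $\rho_0,T>0$ and parameters for which the residual form of* **Lemniscate-MC** *has budget $T$ and the following holds. If the algorithm is repeated from $u_0\in\mathcal B(\rho_0)$, then with probability at least $1-\alpha$ all calls are made in $\mathcal B(\rho)$ and*

$$\|e_i\|\le e^{-iT/\Lambda'}\|e_0\|\quad\text{for all }i\ge0. \tag{4.9}$$

*Proof.* Let $\varepsilon=3K(T/\Lambda)e^{-T/\Lambda}$, with $T$ so large that $2\varepsilon\le(\alpha/4)^{1/2}e^{-T/\Lambda'}$. Take the parameters from the proof of Theorem 4.2.

For $\rho_1\le\rho$, consider an auxiliary run in which calls at points outside $\mathcal B(\rho_1)$ return $A(u-u^*)$ or $Av$ exactly. Lemma 4.1 applies to each pass with $q=e_c$, $v=w$, and $\|f_t\|\le\gamma\rho_1\|w_t\|$. For small $\rho_1$ it gives

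$$[w]\le\eta\big((1-\chi\gamma\rho_1)^2-1/\theta\big)^{-1/2}\|e_c\|\le2\varepsilon\|e_c\|.$$

Thus $\mathbb E\|e_i\|^2\le(2\varepsilon)^{2i}\|e_0\|^2$. The auxiliary run violates (4.9) with probability at most $\sum_{i\ge1}(\alpha/4)^i\le\alpha/3$.

Every call is made at $u_c$ or at a point $u^*+w_t/c_t$. So the mean square distances of all these points from $u^*$ have a sum bounded by a constant times $\|e_0\|^2$. If $\rho_0$ is small, they all lie in $\mathcal B(\rho_1)$ with probability at least $1-\alpha/2$. On that event the auxiliary run is the true one. □

Finally we allow residual noise that persists at the root, as in [21]. The Newton form uses one residual per step, and the cost of its linear solve is bounded explicitly. Let

$$V=\operatorname{tr}(A^{-1}\Gamma_0A^{-T}),\qquad L=2\log(20K),\qquad\rho_*=\min\left\{\rho,\ \frac1{20\gamma\|\Gamma^{-1/2}\|\sqrt{2\Lambda L}}\right\}.$$

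**THEOREM 4.6.** *Let Assumptions 3.1 and 3.2 hold. Run* **Lemniscate-MC** *in Newton form with this $L$, $\theta=400$, $\Lambda(p)\le2\Lambda$, and $N_F\ge200\Lambda$. The Jacobian-vector products cost at most $1600\Lambda\log(20K)$, and for $u_c\in\mathcal B(\rho_*)$,*

$$\big(\mathbb E\|e_+\|^2\big)^{1/2}\le\tfrac13\|e_c\|+\tfrac76\sqrt{V/N_F}. \tag{4.10}$$

*Now let $\|e_0\|\le\delta\le\rho_*$ with $\delta>0$, and use $N_F=200\Lambda+49\cdot4^iV/\delta^2$ at $u_i$. The iterates remain in $\mathcal B(\rho_*)$ on an event $\mathcal G$ of probability at least $1-\delta^2/(3\rho_*^2)$. With $\varepsilon=2^{-i}\delta$ we have $\mathbb E(\|e_i\|^2\mathbf 1_{\mathcal G})\le\varepsilon^2$, and the cost of computing $u_i$ is at most*

$$\big(a+1800\Lambda\log(20K)\big)\log_2(\delta/\varepsilon)+17V/\varepsilon^2. \tag{4.11}$$

*Proof.* The products cost at most $\theta\Lambda(p)L\le1600\Lambda\log(20K)$. Since $L/(e^{2L}-1)\le e^{-L}/2$, we have $\eta\le1/20$. Also $\chi\gamma\rho_*\le1/20$.

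Condition on $\tilde F_c$ and apply Lemma 4.1 with $q=A^{-1}\tilde F_c$, $v=x$, and $f_t=(F'(u_c)-A)x_t$. We obtain $[w]\le\|q\|/20+[x]/10$. Since $[x]\le[w]+\|q\|$, it follows that $[w]\le\|q\|/6$.

Write $\|\cdot\|_{L^2}$ for the root mean square norm. From $e_+=(e_c-q)+(u_+-u_c+q)$ we get

$$\|e_+\|_{L^2}\le\tfrac16\|e_c\|+\tfrac76\|e_c-q\|_{L^2}.$$

Lemma 2.2 gives $W(0)\le N_F/400$ and $\|A^{-1}\|\le W(0)^{1/2}\|\Gamma^{-1/2}\|\le\chi$. Hence

$$\|e_c-q\|_{L^2}\le\frac\gamma2\|A^{-1}\|\|e_c\|^2+\left(\frac{W(0)\|e_c\|^2+V}{N_F}\right)^{1/2}\le\frac{\|e_c\|}{10}+\sqrt{V/N_F}.$$

This proves (4.10).

Let $\mathcal G_i$ be the event that $u_0,\dots,u_{i-1}\in\mathcal B(\rho_*)$. At $u_i$ the last term in (4.10) is at most $2^{-i}\delta/6$. By induction, $\mathbb E(\|e_i\|^2\mathbf 1_{\mathcal G_i})\le4^{-i}\delta^2$. So the probability of a first exit at step $i\ge1$ is at most $4^{-i}\delta^2/\rho_*^2$. Summing these probabilities, and summing the costs of the steps, gives the remaining assertions. □

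The order $V/\varepsilon^2$ in (4.11) is the usual statistical cost of locating the root [14], and it dominates as $\varepsilon\to0$ when $V>0$. The first term accounts for solving the linear equations by simulation.

## 5. Examples.

We estimate $\Lambda$ analytically in three cases. In each, $\sigma^2=\operatorname{tr}\Gamma$.

**The identity.** For $A=I$ we have $W(z)=\sigma^2/|z-1|^2$, and

$$\Lambda=\min_{N>0}\frac{2(a+N)}{\log(1+N/\sigma^2)}.$$

The lower bound is (2.2) with $z_0=0$ and $N=\int W d\omega$. For the upper bound take $p(z)=(tz-1)/\sqrt{1-t}$ with $t=N/(N+\sigma^2)$, for which $\int W d\nu_p=N$. The algorithm is then a damped Richardson iteration with averaging. The quantity $\frac12\log(1+N/\sigma^2)$ is the capacity familiar from [1, 8].

**Symmetric indefinite matrices.** Let $A$ be symmetric with eigenvalues $1\le|\lambda|\le\kappa$. We claim that, with an absolute constant,

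$$\Lambda=O(a\kappa+\sigma^2). \tag{5.1}$$

The Green's function $g_0$ of $\{x\in\mathbb R:\frac12\le|x|\le2\kappa\}$ satisfies $g_0(0)=\operatorname{artanh}\frac1{4\kappa}\ge\frac1{4\kappa}$ and

$$|\nabla g_0(z)|=\frac{|z|}{|(z^2-\frac14)(z^2-4\kappa^2)|^{1/2}}\le\frac{C_0}{\kappa}\left(1+\sum_x\frac{|x|^{1/2}}{|z-x|^{1/2}}\right),$$

where $x$ runs over the four endpoints. Every eigenvalue has $|\lambda-x|\ge|x|/2$. Integration along a segment from $\lambda$ therefore gives $g_0(z)\le C_1|z-\lambda|/\kappa$. Both $C_0$ and $C_1$ are absolute.

Take $\mathcal K=\{g_0\le\frac1{8\kappa}\}$. Then $g=(g_0-\frac1{8\kappa})^+$ and $g(0)\ge\frac1{8\kappa}$. The $\omega$-measure of the disc of radius $t$ about $\lambda$ is zero for $t<1/(8C_1)$. By Jensen's formula on the circle of radius $et$, it is always at most $eC_1t/\kappa$. Hence

$$\int|z-\lambda|^{-2}d\omega\le16eC_1^2/\kappa.$$

Since $W/\sigma^2$ is a convex combination of the functions $|z-\lambda|^{-2}$, (5.1) follows.

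The sampling term in (5.1) does not grow with the condition number. By comparison, making each of $\kappa$ products accurate to a fixed fraction of the smallest singular value takes on the order of $\kappa\sigma^2$ trials. Additive bounds of this kind are known, up to logarithms, for convex and saddle point problems [3, 10, 11].

**A well-conditioned problem with exponential cost.** Let $d=2k$ and $\Gamma=\sigma^2I/d$. Let $b_0,\dots,b_{2k-1}$ be the standard basis, with indices taken modulo $2k$, and define

$$Ab_i=2b_{i+1}\quad(0\le i<k),\qquad Ab_i=b_{i+1}\quad(k\le i<2k).$$

The singular values are 1 and 2, and $A^{2k}=2^kI$. So exact GMRES solves every problem in $\mathcal P(A,\Gamma)$ in at most $2k$ steps.

The $(k,0)$ entry of $R(z)$ is $2^kz^{k-1}/(z^{2k}-2^k)$. On $|z|=\sqrt2$ its squared modulus is at least $2^{k-3}$. Lemma 2.2 gives

$$\Lambda\ge\sigma^2\,2^{k-3}/k.$$

By Theorem 4.3, every method that halves the error throughout this class, with a fixed positive probability, has cost at least $\sigma^22^{k-3}(\log2)/k$. The JFNK analysis in [21] assumes a bound on the number of exact Krylov iterations. This example shows that a dimension-independent sampling cost can be exponential in that bound even at condition number 2, whatever transpose-free solver is used.

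## 6. Conclusions.

For unbiased multiplicative noise with a covariance bound $\Gamma$, the constant (1.2) is the exact asymptotic cost per unit of logarithmic error reduction for dimension-independent transpose-free solvers. It is approached by the recurrences of § 2.2, with trials divided in proportion to $\beta_t$. The same recurrences give local results for nonlinear equations and an explicit cost for an inexact Newton step.

We have counted simulation costs only and assumed exact arithmetic. The recurrence may be long, its coefficients require knowledge of $W$, and the method of Corollary 4.4 is an existence proof. Whether a practical adaptive method with short recurrences can attain $\Lambda$ remains open.
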